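# The Price of Independent Step-Sizes: Sharp Polylogarithmic Thresholds for Geometrical Convergence of Push-DIGing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Analyses of gradient tracking with uncoordinated step-sizes allow the step-sizes to be placed on the network in the worst possible way, and their bounds shrink polynomially with the number $N$ of agents. This paper asks what happens when each agent draws its constant step-size independently from a given distribution. On every connected regular graph with lazy weights, step-sizes of order $1/\ln^2N$ give, with high probability, geometrical convergence for all smooth strongly convex problems at once. The rate is within polylogarithmic factors of the rate for a common step-size. The order $1/\ln^2N$ cannot be improved for any nondegenerate distribution. On the $d$-dimensional torus, the threshold has exact order $(\ln N)^{-2/d}$ whenever the distribution reaches down to zero. The convergence results come from a deterministic condition on local averages of the step-sizes, which involves neither their ratio, nor the spectral gap, nor the condition number.

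**Keywords:** Distributed optimization, gradient tracking, uncoordinated step-sizes, random environment, Zames–Falb multipliers

## I. INTRODUCTION

In a multi-agent system that minimizes a sum of private functions, agreeing on a step-size is itself a consensus task. This motivates methods in which every agent selects its own. Xu et al. [2] introduced adapt-then-combine (ATC) gradient tracking with such step-sizes. Nedić et al. [4] proved its geometrical convergence when the ratio $k_D=\alpha_{\max}/\alpha_{\min}$ is close to one and $\alpha_{\max}\hat L$ is small compared with $\gamma^2$. Here $\hat L$ is the smoothness constant and $\gamma$ is the spectral gap. Lü and Li [1] studied the corresponding version of Push-DIGing [3] on time-varying directed graphs, again with a restriction on $k_D$. Xin and Khan [5] and Xin et al. [6] removed the restriction on $k_D$ for related methods, but kept a bound on $\alpha_{\max}$ that depends on how fast the network mixes.

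Much more is known for a common step-size. On a fixed undirected graph with positive semidefinite weights, Alghunaim et al. [7] showed that every step-size below $2/\hat L$ works. Tian et al. [8] computed exact worst-case rates. NIDS [9] admits unequal, network-independent step-sizes, but it is a different algorithm, whose mixing matrix is modified by the step-sizes.

On a ring, then, ATC gradient tracking is known to tolerate equal step-sizes of order one, and unequal step-sizes only if they are polynomially small in $N$. The bounds for unequal step-sizes must cover layouts in which small and large values occupy separate regions. Agents that do not coordinate are unlikely to produce such a layout. We therefore ask: *how large can the step-sizes in the algorithm of [1] be if they are chosen independently?* Random step-sizes, redrawn at each iteration, appear in the experiments of [4]. We know of no analysis that exploits their independence.

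The contributions are as follows. (i) We define an imbalance $\Gamma$ from local averages of the step-sizes, and show that a mean step-size of order $1/(\hat L\Gamma)$ suffices (Theorem 4.1). (ii) For independent step-sizes, $\Gamma=O(\ln^2N)$ on all connected regular graphs and $\Gamma=O((\ln N)^{2/d})$ on tori (Theorem 4.2). (iii) The resulting thresholds are sharp on tori for distributions reaching down to zero (Theorem 4.3). (iv) On regular graphs, $1/\ln^2N$ is sharp for every nondegenerate distribution, even if the objectives are fixed before the step-sizes are drawn (Theorem 4.4).

Several ideas are borrowed. Multipliers and the homotopy argument come from [10], [11], and were brought to optimization in [12]. The regularized corrector comes from stochastic homogenization [13]. The lower bounds follow Lifshitz's principle that rare regions determine the edge of a spectrum [14]. The main new step is to turn the corrector into a different multiplier for each agent.

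Section II gives the model, Section III the algorithm and lemmas, and Section IV the main results. Section V contains examples, and Section VI concludes.

## II. PROBLEM FORMULATION AND ASSUMPTIONS

*A. Notations*

We write $\mathbf 1$ for the all-ones vector, $J=\frac1N\mathbf 1\mathbf 1^T$, $u\circ v$ for the entrywise product, and $u^*$ for the conjugate transpose. The norm $\|\cdot\|$ is Euclidean or spectral. Local variables in $R^n$ are stacked as rows, and stacked variables carry the Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the number $b$ below, or, for random step-sizes, on the distribution $\nu$ and the dimension $d$.

*B. Problem formulation*

The agents seek the minimizer $x^\star$ of $\frac1N\sum_i f_i(x)$ over $R^n$. As in [1], only one function needs to be strongly convex.

**Assumption 2.1:** Each $f_i$ has an $\hat L$-Lipschitz gradient and is $\mu_i$-strongly convex, where $\mu_i\ge0$ and $\bar\mu=\frac1N\sum_i\mu_i>0$.

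*C. Communication model*

**Assumption 2.2:** The mixing matrix $A=[a_{ij}]$ is fixed, symmetric, stochastic, irreducible and positive semidefinite.

Put $\gamma=1-\lambda_2(A)$, $\mathcal L=I-A$ and
$$\mathcal E(u)=u^*\mathcal Lu=\tfrac12\sum_{i,j}a_{ij}|u_i-u_j|^2 .$$
On a connected $\Delta$-regular graph we always use the lazy version of the weights of [1],
$$A=\tfrac12I+\tfrac1{2(\Delta+1)}(I+\mathrm{Adj}).\tag{1}$$
Example 5.2 shows that the results do not extend to directed graphs.

## III. OPTIMIZATION ALGORITHM

*A. The algorithm and the imbalance of its step-sizes*

Under Assumption 2.2 the push-sum weights of [1] stay equal to one. With $D=\operatorname{diag}(\alpha_i)$ and $y(0)=\nabla F(x(0))$, the algorithm is
$$x(k+1)=A(x(k)-Dy(k)),\qquad y(k+1)=A\big(y(k)+\nabla F(x(k+1))-\nabla F(x(k))\big),\tag{2}$$
where $\nabla F$ stacks the local gradients.

Let $\alpha_i\ge0$ have mean $\bar\alpha>0$, and suppose that $\beta_i=\alpha_i/\bar\alpha\le b$. Zero step-sizes are allowed. Set $e=\beta-\mathbf 1$, $B=\operatorname{diag}(\beta)$ and $E=\operatorname{diag}(e)$. The *imbalance* is
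$$\Gamma=1+\sup_{k\ge0}\,(k+1)\,\|A^ke\|_\infty^4 .\tag{3}$$
The lemmas below remain valid if $\Gamma$ is replaced by a larger number.

Define
$$\phi_i(v)=\bar\alpha\big[f_i(x^\star+v)-f_i(x^\star)-\langle\nabla f_i(x^\star),v\rangle\big],$$
and let $u_i=x_i-x^\star$, $g_i=\nabla\phi_i(u_i)$ and $w=\bar\alpha y-Ag$. Then (2) becomes
$$u(k+1)=A\big(u-Bw-BAg\big)(k),\qquad w(k+1)=(Aw-A\mathcal Lg)(k),\qquad \mathbf 1^Tw=0.\tag{4}$$
Put $h=\bar\alpha\hat L$ and $\sigma=\bar\alpha\max\{\min_i\mu_i,\ \gamma\bar\mu/3\}$. If $h\le1$, then
$$\|g\|^2\le h\langle u,g\rangle,\qquad \sigma\|u\|^2\le\langle u,g\rangle+\mathcal E(u).\tag{5}$$
The first inequality is cocoercivity. The second follows from $\mathcal E(u)\ge\gamma\|u-Ju\|^2$ and
$$\langle u,g\rangle\ge\bar\alpha\sum_i\mu_i\|u_i\|^2\ge\tfrac12\bar\alpha\bar\mu\|Ju\|^2-h\|u-Ju\|^2 .$$

*B. The multiplier inequality*

In place of the small gain theorem, we use a windowed form of the Zames–Falb inequality [10].

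**Lemma 3.1:** Let $\phi$ be convex and differentiable with minimum $\phi(0)=0$, and let $g(k)=\nabla\phi(u(k))$. Let $\chi:\mathbb Z\to[0,1]$ have finite support and increments at most $1/T$ in modulus. Then, for every integer $l$,
$$\sum_k\langle\chi_ku(k)-\chi_{k+l}u(k+l),\ \chi_kg(k)\rangle\ge-3\min\{1,|l|/T\}\sum_{k:\chi_k>0}\langle u(k),g(k)\rangle .$$

**Proof:** The left side equals
$$\sum_k\chi_k\chi_{k+l}\langle u(k)-u(k+l),g(k)\rangle+\sum_k\chi_k(\chi_k-\chi_{k+l})\langle u(k),g(k)\rangle .$$
By convexity and a shift of index, the first sum is at least $\sum_k\chi_k(\chi_{k+l}-\chi_{k-l})\phi(u(k))$. Now use $0\le\phi(u(k))\le\langle u(k),g(k)\rangle$. ∎

*C. Supporting lemmas*

Lemmas 3.2–3.5 are proved in the Appendix. The first describes the corrector.

**Lemma 3.2:** For $t\ge(12b)^4\Gamma$ we have $B+t\mathcal L\succeq\frac12I$. Moreover, $\psi_t=(B+t\mathcal L)^{-1}e$ satisfies
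$$\|(t\partial_t)^r\psi_t\|_\infty\le C(\Gamma/t)^{1/4}\qquad(r=0,1,2),$$
$$\mathcal E(\psi_t\circ p)^{1/2}\le C(\Gamma/t)^{1/4}\big(\mathcal E(p)^{1/2}+t^{-1/2}\|p\|\big)\qquad(p\in\mathbb C^N).$$

For $z=e^{\mathrm i\theta}\ne1$, the frequency response of the linear part of (4) to an input $g$ is
$$y[g]=(z-1)(z-A)^{-1}Ag,\qquad x[g]=-(z-A)^{-1}AB\,y[g].$$

**Lemma 3.3:** There are a constant $C_0=C_0(b)\ge1$ and multipliers
$$m_j(\theta)=1+\sum_{l\ne0}n_{jl}(1-z^l),\qquad 0\le n_{jl}\le C\Gamma^{1/3}|l|^{-4/3},\tag{6}$$
such that the form
$$Q_\theta(x,g)=\operatorname{Re}\sum_jm_j(\theta)\bar x_jg_j+\mathcal E(x)-C_0\Gamma\|g\|^2$$
satisfies $Q_\theta(x[g],g)\le0$ for all $0<|\theta|\le\pi$ and all $g\in\mathbb C^N$.

**Lemma 3.4:** Let $h\le1/(2C_0\Gamma)$. There is an integer $T\le C(\sigma^{-1}+\Gamma^2\gamma^{-2})$, determined by $b,\sigma,\Gamma,\gamma$, such that along every solution of (4) the sums
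$$\Sigma_i=\sum_{iT\le k<(i+1)T}\big(\langle u,g\rangle+\mathcal E(u)+\|w\|^2\big)(k)$$
satisfy $\Sigma_i\le\frac14(\Sigma_{i-1}+\Sigma_{i+1})$ for $i\ge1$.

The next estimate is of a standard type for regular graphs; see [15].

**Lemma 3.5:** For the weights (1), $\gamma\ge1/(160N^2)$, and every row of $A^k-J$ has norm at most $(160/(k+1))^{1/4}$.

Finally, we need a test for divergence. Write $D=\alpha\Xi$ with $\Xi=\operatorname{diag}(\xi_i)$ and $\xi_i\in[0,1]$. Let $P_S$ be the restriction to a set $S$ of agents. For $|z|>1$ put
$$G(z)=\sum_{k\ge1}z^{-k}A^k=(z-A)^{-1}A,\qquad \Phi_S(z)=(z-1)P_SG\,\Xi\,GP_S^T .$$
For $a\in[0,1]$ and $|z|\ge1$ we have $|z-1|\le|z-a|+(1-a)\le2|z-a|$. Hence
$$|z-1|\,\|(z-A)^{-1}\|\le2 .\tag{7}$$

**Lemma 3.6:** Let $f_i(x)=\frac\ell2\mathbb 1_{i\in S}\,x^2+c_ix$, where $\ell>0$ and $\sum_ic_i=0$. If $\det(I+\alpha\ell\,\Phi_S(z))=0$ for some $|z|>1$, then $x(k)$ is unbounded for almost every $(x(0),c)$.

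**Proof:** Let $H=\ell P_S^TP_S$. Iteration (2) is linear, and its initial states fill the invariant hyperplane $\mathbf 1^T(y-Hx)=0$. Take a nonzero $v$ in the kernel of $I+\alpha\ell\Phi_S(z)$. Then $y=(z-1)\ell GP_S^Tv$ and $x=-\alpha G\Xi y$ form an eigenvector with eigenvalue $z$. It lies in the complexified hyperplane because $z\ne1$. So the bounded orbits form a proper subspace. By (4), $y(k)$ is bounded whenever $x(k)$ is. ∎

## IV. MAIN RESULTS

**Theorem 4.1:** Let Assumptions 2.1 and 2.2 hold. There is $c=c(b)>0$ such that, if
$$\bar\alpha\hat L\le c/\Gamma,$$
then (2) converges to $x^\star$ from every initial point at a rate $O(\lambda^k)$, where
$$\lambda=1-c\min\{\sigma,\ \gamma^2/\Gamma^2\}.$$

**Proof:** For $\tau\in[0,1]$, replace $e$ by $\tau e$ and $\phi_i$ by $\tau\phi_i+(1-\tau)\frac h2\|\cdot\|^2$. Let $\mathcal F_\tau$ be the resulting map (4) on states $s=(u,w)$. Lemma 3.4 applies to all these maps with the same $T$. The maps fix $0$, are uniformly Lipschitz, and satisfy $\|\mathcal F_\tau s-\mathcal F_{\tau'}s\|\le C|\tau-\tau'|\,\|s\|$. Call $\tau$ *good* if all orbits of $\mathcal F_\tau$ tend to zero.

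If $\tau$ is good, Lemma 3.4 gives $\sup_{l\ge i}\Sigma_l\le\frac12\sup_{l\ge i-1}\Sigma_l$ for $i\ge1$. Hence $\Sigma_i\le2^{-i}\Sigma_0$. By (5) and the Lipschitz bound,
$$\|s(k)\|\le C'\,2^{-k/(2T)}\|s(0)\|,\tag{8}$$
with $C'$ independent of $\tau$ and $s(0)$. So there is $k_0$ such that $\|\mathcal F_\tau^{k_0}s\|\le\frac14\|s\|$ for every good $\tau$. Consequently $\|\mathcal F_{\tau'}^{k_0}s\|\le\frac12\|s\|$ whenever $\tau'$ is within a fixed distance of a good $\tau$, and such a $\tau'$ is good.

It remains to check $\tau=0$, where the system is linear. The consensus mode has eigenvalue $1-h$. An eigenvalue $a\in[0,1)$ of $A$ contributes the roots of
$$z^2-(2a-ha^2)z+a^2(1-h).$$
This polynomial is positive at $\pm1$ and its constant term lies in $[0,1)$, so both roots are in the open unit disc. Thus $\tau=1$ is good, and (8) gives the rate. ∎

From now on, $\alpha_i=\alpha\xi_i$, where the $\xi_i$ are independent with a law $\nu$ on $[0,1]$ that is not a point mass. They are drawn once and then kept fixed.

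Let the *critical scale* $\alpha^\star(A,\xi)$ be the supremum of the values $\alpha\hat L$ for which (2) converges for all functions satisfying Assumption 2.1 and all initial points. Rescaling the functions shows that these values form an interval.

**Theorem 4.2:** On every connected regular graph, with probability at least $1-CN^{-2}$,
$$\Gamma\le C\ln^2N\qquad\text{and}\qquad \alpha^\star\ge c/\ln^2N .$$
On the $d$-dimensional torus, $\ln^2N$ may be replaced by $(\ln N)^{2/d}$.

**Proof:** Outside an event of probability $e^{-cN}$, the mean $\bar\xi$ is at least $\mathbb E\xi_1/2$. We may then take $b=2/\mathbb E\xi_1$.

We have $A^ke=(A^k-J)\xi/\bar\xi$, and the rows of $A^k-J$ sum to zero. Let $s_k$ be their largest norm. Hoeffding's inequality and a union bound give, with failure probability at most $2N^{-2}$,
$$\|(A^k-J)\xi\|_\infty\le s_k\sqrt{3\ln N}\qquad\text{for all }k<N^3 .$$
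By Lemma 3.5, these values of $k$ contribute at most $C\ln^2N$ to (3). For $k\ge N^3$, the same lemma gives
$$(k+1)\|A^ke\|_\infty^4\le(k+1)b^4N^2e^{-4\gamma k}\le C .$$

On the torus, Fourier diagonalization gives $s_k^2=[A^{2k}]_{ii}-1/N\le C(k+1)^{-d/2}$. Since also $\|A^ke\|_\infty\le b$, the values $k<N^3$ contribute at most
$$C\sup_k\,(k+1)\min\{1,\ (k+1)^{-d}\ln^2N\}\le C(\ln N)^{2/d}.$$
Theorem 4.1 completes the proof. ∎

**Remark 4.1:** Suppose that every $f_i$ is $\mu$-strongly convex, and put $\kappa=\hat L/\mu$. With $\alpha=c/(\hat L\ln^2N)$, the two theorems give
$$(1-\lambda)^{-1}=O(\kappa\ln^2N+\gamma^{-2}\ln^4N).$$
The bound of [7] for a common step-size is $O(\kappa+\gamma^{-2})$. We do not estimate the constant in $O(\lambda^k)$.

**Remark 4.2:** Theorem 4.1 of [1] is not used here. Its proof requires $\|JR(k)\|<1$ for row stochastic matrices $R(k)$, which cannot hold because $JR(k)\mathbf 1=\mathbf 1$.

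**Theorem 4.3:** Suppose that $0$ belongs to the support of $\nu$. On the $d$-dimensional torus, with probability tending to one as $N\to\infty$,
$$c(\ln N)^{-2/d}\le\alpha^\star\le C(\ln N)^{-2/d}.$$

**Proof:** The lower bound is Theorem 4.2. For the upper bound, fix $a_0>0$ with $\nu[a_0,1]>0$, and let $R$ be a large constant. Consider concentric boxes of radii $r$, $2r$ and $3r$, with $r$ large. Let $S$ be the smallest box, $O$ the complement of the middle box, and $S'$ the part of $O$ in the largest box. Suppose that
$$\xi_i\le R^{-3}\ \text{ on the middle box},\qquad \xi_i\ge a_0\ \text{ on }S'.\tag{9}$$
We show that $\alpha^\star\le R^3/r^2$. Until $R$ is fixed, constants do not depend on it.

First let $|z|=1+R/r^2$, so that $\|G\|\le r^2/R$. By (7) and (9),
$$\|\Phi_S(z)\|\le|z-1|\,\|\Xi^{1/2}GP_S^T\|^2\le2R^{-3}\|G\|+2\|P_OGP_S^T\| .$$
The row and column sums of $P_OA^kP_S^T$ are at most the probability that the random walk moves more than $r$ in $k$ steps. This is at most $2d\,e^{-r^2/(2k)}$. Therefore
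$$\|P_OGP_S^T\|\le2d\sum_{k\ge1}e^{-kR/(2r^2)-r^2/(2k)}\le Cr^2e^{-\sqrt{R/2}},$$
and $\|\Phi_S(z)\|\le Cr^2R^{-4}$.

Next let $z_1=1+r^{-2}$. By the central limit theorem, a walk started in $S$ lies in $S'$ with probability at least $c$ at each time $k\in[r^2,2r^2]$. Hence $\mathbf 1_{S'}^TG(z_1)\mathbf 1_S\ge cr^2|S|$. The matrix $\Phi_S(z_1)$ is positive semidefinite, and Cauchy–Schwarz shows that its largest eigenvalue is at least
$$r^{-2}a_0\,\frac{(\mathbf 1_{S'}^TG(z_1)\mathbf 1_S)^2}{|S|\,|S'|}\ge cr^2 .$$

Put $\Psi=R^3r^{-2}\Phi_S$. Suppose that $\Psi(z)$ has no eigenvalue in $(-\infty,-1]$ for any $|z|>1$. The function
$$\varphi(v)=\frac{\sqrt{1+v}-1}{\sqrt{1+v}+1}$$
maps the complement of this ray into the unit disc, and $|\varphi(v)|\le|v|$. Vesentini's theorem [16] states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Apply it to $\varphi(\Psi(z))$, and call the resulting function $U$.

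We have $U\le0$ on $|z|>1$. For large $R$, we also have $U\le-\ln2$ on $|z|=1+R/r^2$. The maximum principle on the annulus gives
$$U(z_1)\le-\ln2\cdot\frac{\ln z_1}{\ln(1+R/r^2)}\le-\frac cR .$$
But $\Psi(z_1)$ has an eigenvalue at least $cR^3$, so $U(z_1)\ge-CR^{-3/2}$. This is a contradiction once $R$ is large. Fix such an $R$. Then $\det(I+t\Phi_S(z))=0$ for some $0<t\le R^3/r^2$ and some $|z|>1$. Lemma 3.6 gives $\alpha^\star\le R^3/r^2$.

Finally, take $r=\lfloor c(\ln N)^{1/d}\rfloor$ with $c$ so small that (9) has probability at least $N^{-1/2}$. The torus contains at least $N/(C\ln N)$ disjoint boxes of radius $3r$. With probability tending to one, one of them satisfies (9). ∎

**Theorem 4.4:** For every $\nu$ that is not a point mass, there is a sequence of connected regular graphs, with $N\to\infty$, that has the following property. Whenever $\alpha\hat L\ge C/\ln^2N$, there are scalar quadratics satisfying Assumption 2.1 and an initial point, both independent of $\xi$, for which $x(k)$ is unbounded with probability tending to one.

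**Proof:** Fix $\xi_-<\xi_+$ in the support of $\nu$.

*Step 1: an unstable tree.* A *spider* has a centre $0$ and $n_0$ legs, each consisting of an inner and an outer vertex. Centre–inner edges have weight $1/q$, and inner–outer edges have weight $1$. Let $\mathcal L_0$ be its Laplacian and $\mathbf e_0$ the basis vector of the centre. Let the diagonal matrix $\Xi_0$ equal $\xi_-$ at inner vertices and $\xi_+$ elsewhere. For $\operatorname{Re}s>0$ put
$$\varphi_0(s)=s\,\mathbf e_0^T(s+\mathcal L_0)^{-1}\Xi_0(s+\mathcal L_0)^{-1}\mathbf e_0,\qquad v=s(2+s).$$
The vector $(s+\mathcal L_0)^{-1}\mathbf e_0$ is a nonzero multiple of the vector with entries $1$, $1+s$ and $1+s+qv$ at the outer, inner and central vertices. So $\varphi_0$ vanishes where
$$\xi_++\xi_-(1+v)+\frac{\xi_+}{n_0}(1+s+qv)^2=0 .$$
Take $q=ar$ and $n_0=ar^2$, with integers $a,r$. As $r\to\infty$, the left side tends to $\xi_++\xi_-(1+v)+a\xi_+v^2$. For large $a$, its roots $v$ are nonreal and satisfy $\operatorname{Re}v\le0$ and
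$$(\operatorname{Im}v)^2+4\operatorname{Re}v=\frac{\xi_+-\xi_-}{a\xi_+}-\frac{\xi_-^2}{4a^2\xi_+^2}>0 .$$
This inequality says that $s=\sqrt{1+v}-1$ has positive real part. By Hurwitz's theorem, we can fix $q$ and $n_0$ so that $\varphi_0$ has a zero with $\operatorname{Re}s>0$.

The function $\varphi_0$ is positive for $s>0$, so it is nonconstant and therefore open. Hence there are $h_0>0$ and a closed disc $\Omega\subset\{\operatorname{Re}s>0\}$ such that $1+h_0\varphi_0$ vanishes inside $\Omega$ but not on $\partial\Omega$.

*Step 2: the graph.* We will fix a large integer $\Lambda$ and a small $\delta_0>0$, and then let $m\to\infty$. Choose $p_0\in(0,\frac12]$ no larger than the $\nu$-measures of the $\delta_0$-neighbourhoods of $\xi_-$ and $\xi_+$. Put $M=\lceil m\,p_0^{-m(2n_0+1)}\rceil$.

Form a multigraph, the *skeleton*, from a path with $M^3$ vertices. To every $M^2$-th vertex, join the centre of a new spider by one edge. Give the two kinds of spider edges multiplicities $\Lambda$ and $\Lambda q$.

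Replace each skeleton vertex by an $m$-clique. For each skeleton edge, counted with multiplicity, take previously unused vertices $i,i'$ and $j,j'$ in its two cliques. Replace the edges $ii'$ and $jj'$ by $ij$ and $i'j'$. The resulting graph is connected and $(m-1)$-regular, and $\ln N\asymp m$.

Call a spider *active* if all its $\xi_i$ are within $\delta_0$ of the values prescribed by $\Xi_0$. With probability at least $1-e^{-m}$, some spider is active. We work on this event.

*Step 3: one active spider.* Let the columns of $V$ be the normalized indicators of the cliques. Then
$$\mathcal L=\tfrac12(I-VV^T)+\tfrac1{2m}Y,$$
where $Y$ is the Laplacian of the added edges minus that of the deleted edges. Both edge sets are matchings, so $\|Y\|\le2$ and $\|YV\|=O(m^{-1/2})$. Moreover, $V^T\mathcal LV=\epsilon\mathcal L_1$, where $\epsilon=\Lambda q/m^2$ and $\mathcal L_1$ is the skeleton Laplacian divided by $\Lambda q$.

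Let $z=1+\epsilon s$. Block inversion with respect to the range of $V$ gives, in operator norm and uniformly for $s\in\Omega$,
$$\epsilon G(z)=V(s+\mathcal L_1)^{-1}V^T+O(1/m).$$
The matrix $\mathcal L_1$ is within $6/\Lambda$ of the direct sum of the spider Laplacians and a zero block. Also, $V^T\Xi V$ is the diagonal matrix of clique averages. So, if $S_j$ is the central clique of an active spider,
$$\epsilon\,\Phi_{S_j}(z)=\varphi_0(s)\,\tfrac1m\mathbf 1\mathbf 1^T+O(\Lambda^{-1}+\delta_0)+O(1/m).$$
Only the constant in the last term depends on $\Lambda$.

The inverse of $I+h_0\varphi_0\frac1m\mathbf 1\mathbf 1^T$ is bounded on $\partial\Omega$, uniformly in $m$. Fix $\Lambda$ large and $\delta_0$ small. For large $m$, the argument principle then gives a zero $z_0\in1+\epsilon\Omega$ of $\det(I+h_0\epsilon\Phi_{S_j})$. In particular $1+2c_1\epsilon\le|z_0|\le2$, for a constant $c_1>0$.

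*Step 4: the other spiders cannot restore stability.* Let $S$ be the union of all $M$ central cliques, and put $\mathcal D(z)=\det(I+h_0\epsilon\Phi_S(z))$. By (7), $\|\epsilon\Phi_S\|\le C$ on $|z|>1+c_1\epsilon$. Thus $|\mathcal D|\le e^{CmM}$ there, and $\mathcal D(\infty)=1$. If $\mathcal D$ had no zero in this region, Harnack's inequality for $CmM-\ln|\mathcal D|$ would give
$$|\mathcal D(z_0)|\ge\exp(-CmM/\epsilon).$$

Distinct central cliques are at distance at least $M^2$. The entries of $G\Xi G$ between them are therefore bounded by $\sum_{k\ge M^2}k|z|^{-k}$. Deleting these entries leaves a block diagonal matrix, and the corresponding determinant vanishes at $z_0$. Hence
$$|\mathcal D(z_0)|\le\exp(CmM-c\epsilon M^2).$$
The two bounds are incompatible, because $M$ grows exponentially in $m$ while $\epsilon\asymp m^{-2}$.

So $\mathcal D$ has a zero with $|z|>1$. Since $h_0\epsilon\le C/\ln^2N$, Lemma 3.6 applies with $\ell=h_0\epsilon/\alpha\le\hat L$. Neither $S$ nor $\ell$ depends on $\xi$. By Fubini's theorem, $(x(0),c)$ can also be chosen independently of $\xi$. ∎

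## V. ILLUSTRATIVE EXAMPLES

**Example 5.1:** On a ring with $N=8r+2$, let every $\xi_i$ be $0$ or $1$.

- If the values alternate, then $Ae=e/3$ and $\Gamma=2$. Hence $\alpha^\star\ge c$.
- If they are independent fair coin tosses, then $\alpha^\star\asymp1/\ln^2N$ with high probability, by Theorem 4.3.
- If they occupy two arcs of equal length, then (9) holds and $\alpha^\star\le C/N^2$.

The three layouts have the same largest and smallest step-size, and asymptotically the same mean and variance. No condition based on those quantities and the graph alone can distinguish them.

**Example 5.2:** On a directed ring, the weights of [1] have the eigenvalue $a=(1+e^{2\pi\mathrm i/N})/2$. Take $f_i=x^2/2$ and the common step-size $\alpha=\pi/N$. The corresponding eigenvalues of (2) solve $(z-a)^2+\alpha a^2(z-1)=0$.

With $z=1+\pi s/N$, this equation tends to $(s-\mathrm i)^2+s=0$. Its roots have product $-1$ and sum $2\mathrm i-1$, so one has positive real part. Thus (2) is unstable for large $N$. On directed graphs, even equal step-sizes may have to be polynomially small.

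## VI. CONCLUSIONS AND FUTURE WORK

On regular undirected graphs, drawing the step-sizes independently costs a factor of order $\ln^2N$ in their admissible size. This order is attained for every nondegenerate distribution, and on the ring itself for distributions reaching down to zero. We have not determined the threshold on tori for distributions bounded away from zero, where only the lower bound of Theorem 4.2 is proved. Independent step-sizes on highly irregular graphs and on time-varying graphs also remain to be studied.

## APPENDIX

**Proof of Lemma 3.2:** The matrix
$$R_s=(I+s\mathcal L)^{-1}=\frac1{1+s}\sum_{k\ge0}\Big(\frac s{1+s}\Big)^kA^k$$
is stochastic. Splitting the sum at $k+1=s$ and using (3) gives
$$\|R_se\|_\infty\le\epsilon_s:=3(\Gamma/s)^{1/4}\qquad(s>0).$$

The matrix $B+t\mathcal L$ is positive definite with nonpositive off-diagonal entries. Its inverse $K$ is therefore entrywise nonnegative. Since $K\beta=\mathbf 1$, the matrix $KB$ is stochastic and $K\mathbf 1=\mathbf 1-\psi_t$. From $\psi_t=R_te-KER_te$ we get
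$$\|\psi_t\|_\infty\le\epsilon_t+b\epsilon_t(1+\|\psi_t\|_\infty).$$
As $b\epsilon_t\le\frac14$, this gives $\|\psi_t\|_\infty\le3b\epsilon_t\le1$. So the row sums of the symmetric matrix $K$ are at most $2$, and $B+t\mathcal L\succeq\frac12I$. The derivative bounds follow from $t\partial_tK=(KB-I)K$.

For real $f$, expansion gives
$$\mathcal E(f\circ p)=\tfrac12\sum_{j,k}a_{jk}f_jf_k|p_j-p_k|^2+\sum_jf_j(\mathcal Lf)_j|p_j|^2 .$$
If $f=R_sv$, then $\|f\|_\infty\le\|v\|_\infty$ and $\|\mathcal Lf\|_\infty\le2\|v\|_\infty/s$. Hence
$$\mathcal E(f\circ p)^{1/2}\le\|v\|_\infty\big(\mathcal E(p)^{1/2}+\sqrt{2/s}\,\|p\|\big).$$
Apply this bound and Minkowski's inequality to the identity
$$\psi_t=\frac1t\int_0^tR_s(R_se)\,ds-R_t(E\psi_t).$$
The integrals converge because $\epsilon_s\propto s^{-1/4}$, and they give the stated estimate. ∎

**Proof of Lemma 3.3:** Put $\zeta=z-1$, $\omega=|\theta|$, $y=y[g]$, $p=-(z-A)^{-1}By$ and $x=x[g]=Ap$. Then
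$$(\zeta+\mathcal L)p=-By,\qquad(\zeta+\mathcal L)y=\zeta Ag .\tag{10}$$
By (7) and (10),
$$\|y\|\le2\|g\|,\qquad\omega\|p\|+\|\mathcal Lp\|\le C\|y\|,\qquad\mathcal E(y)\le C\omega\|y\|\|g\|.\tag{11}$$
We also use $\zeta+\bar\zeta=-|\zeta|^2$, $\|x\|\le\|p\|$ and $\mathcal E(x)\le\mathcal E(p)$.

*Step 1: two identities.* By (10), $\zeta x^*g=p^*(\zeta+\mathcal L)y$ and $p^*(\bar\zeta+\mathcal L)y=-y^*By$. Subtracting and dividing by $\zeta$ gives
$$x^*g=-y^*By/\zeta+(2+\bar\zeta)p^*y .$$
Here $\operatorname{Re}(1/\zeta)=-\frac12$ and $\operatorname{Re}p^*By=-\mathcal E(p)+O(\|y\|^2)$. Since $I=B-E$, we obtain
$$\operatorname{Re}x^*g+2\mathcal E(p)=-2\operatorname{Re}p^*Ey+O(\|y\|^2).\tag{12}$$

Next, substitute (10) in the product rule
$$\mathcal L(\bar p\circ y)_j=\bar p_j(\mathcal Ly)_j+(\mathcal L\bar p)_jy_j-\sum_ka_{jk}(\bar p_j-\bar p_k)(y_j-y_k),$$
and sum against a real vector $f$. Jensen's inequality and the minimizing property of the mean give
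$$|A(f\circ p)_j-(Af)_jx_j|^2\le\|f\|_\infty^2\sum_ka_{jk}|p_k-x_j|^2\le\|f\|_\infty^2\sum_ka_{jk}|p_k-p_j|^2 .$$
It follows that
$$\sum_j(\mathcal Lf)_j\bar p_jy_j=\zeta\sum_j(Af)_j\bar x_jg_j-\sum_jf_j\beta_j|y_j|^2+O(\|f\|_\infty\mathcal R),\tag{13}$$
where
$$\mathcal R=\sqrt{\mathcal E(p)\mathcal E(y)}+\omega\|y\|^2+\omega\sqrt{\mathcal E(p)}\,\|g\| .$$

*Step 2: low frequencies.* Let $0<\delta\le1/(12b)$. Until $\delta$ is fixed, constants do not depend on it. Put $\omega_0=\delta^4/\Gamma$, and for $\omega\le\omega_0$ define
$$t=\omega^{-8/9}\omega_0^{-1/9}\ge1/\omega_0,\qquad\rho=\omega^{-2/3}\omega_0^{-1/3},$$
$$U^2=\mathcal E(p),\qquad V^2=\rho\|y\|^2,\qquad Z^2=\|g\|^2/\omega_0 .$$
These choices give
$$(\Gamma/t)^{1/4}\le\delta,\qquad t(\Gamma/t)^{1/4}=\delta\rho,\qquad\frac{(\Gamma/t)^{1/4}}{\omega\sqrt t}=\delta\sqrt\rho,\qquad\rho\omega\le1 .$$
By (11),
$$\rho\mathcal R\le C(U\sqrt{VZ}+UZ+Z^2),\qquad\rho\,\mathcal E(y)/\omega_0\le CVZ .$$

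Lemma 3.2 with parameter $1/\omega_0$ gives $\frac12\|y\|^2\le y^*By+\mathcal E(y)/\omega_0$. Combine this with (13) for $f=\mathbf 1$. Young's inequality yields
$$V^2\le4\rho\operatorname{Re}(\zeta x^*g)+C(U^2+Z^2).\tag{14}$$

Write $\psi=\psi_t$. Since $e=B\psi+t\mathcal L\psi$,
$$p^*Ey=(\psi\circ p)^*By+t\sum_j(\mathcal L\psi)_j\bar p_jy_j .$$
By (10), the first term equals $-(\psi\circ p)^*(\mathcal L+\zeta)p$. By Lemma 3.2 and (11), its real part has modulus at most
$$U\,\mathcal E(\psi\circ p)^{1/2}+C\|y\|^2\le C\delta(U^2+UV)+CZ^2 .$$
By (13), the second term equals
$$t\zeta\sum_j(A\psi)_j\bar x_jg_j+O\big(\delta(U^2+V^2+Z^2)\big).$$
Thus (12) gives, for a constant $C_1$,
$$\operatorname{Re}\sum_j\big[1+2t\zeta(A\psi)_j\big]\bar x_jg_j+2U^2\le C_1\delta(U^2+V^2)+CZ^2 .$$
Insert (14), and put $q_j=\zeta\,[\,2t(A\psi_t)_j-4C_1\delta\rho\,]$. For small $\delta$ we obtain
$$\operatorname{Re}\sum_j(1+q_j)\bar x_jg_j+U^2\le CZ^2 .\tag{15}$$

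*Step 3: the multipliers.* Let $\eta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define
$$W=1+(|\zeta|/\omega_0)^{1/3},\qquad\tilde q_j=W\,\eta(\omega/\omega_0)\,q_j,\qquad m_j=W+\tilde q_j .$$
By Lemma 3.2,
$$|\tilde q_j^{(r)}(\theta)|\le C\delta\,\omega_0^{-1/3}\omega^{1/3-r}\qquad(r=0,1,2).$$
Also $\tilde q_j(0)=0$ and $\tilde q_j(-\theta)=\overline{\tilde q_j(\theta)}$, so the Fourier coefficients of $\tilde q_j$ are real and, once summable, sum to zero.

To bound the $l$-th coefficient, integrate by parts once, split the integral at $\omega=1/|l|$, and integrate the outer part by parts again. This gives the bound $C\delta\omega_0^{-1/3}|l|^{-4/3}$.

On the other hand, $|\zeta|^{1/3}$ is the symbol of the fractional discrete Laplacian of order $1/6$. By [17],
$$|\zeta|^{1/3}=\sum_{l\ne0}\kappa_l(1-z^l),\qquad c|l|^{-4/3}\le\kappa_l\le C|l|^{-4/3}.$$
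Fix $\delta$ so small that these coefficients dominate those of $\tilde q_j$. Then (6) holds.

For $\omega\le\omega_0/2$, multiply (15) by $W\in[1,2]$. For $\omega>\omega_0/2$, use $|m_j|\le C(\omega/\omega_0)^{1/3}$ together with $\|x\|\|g\|+\mathcal E(x)\le C\|g\|^2/\omega$, which follows from (11). In both cases,
$$\operatorname{Re}\sum_jm_j\bar x_jg_j+\mathcal E(x)\le C\|g\|^2/\omega_0 .$$
This is the claim. ∎

**Proof of Lemma 3.4:** If $n>1$, sum $Q_\theta$ over the coordinates. Put $Y=\sigma^{-1/2}+\Gamma/\gamma$, let $T\ge Y^2$, and write $\Sigma=\Sigma_{i-1}+\Sigma_i+\Sigma_{i+1}$.

Let $\chi$ be the piecewise linear window that equals $1$ on the $i$-th block and reaches $0$ at $(i-1)T$ and $(i+2)T-1$. Denote the Fourier transforms of $\chi u,\chi w,\chi g$ by $\hat u,\hat w,\hat g$, and the norm of $L^2(d\theta/2\pi)$ by $\|\cdot\|_2$.

Parseval's identity, Lemma 3.1, (5) and (6) give
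$$\frac1{2\pi}\int Q_\theta(\hat u,\hat g)\,d\theta\ge\sum_k\chi_k^2\Big(\tfrac12\langle u,g\rangle+\mathcal E(u)\Big)(k)-C(\Gamma/T)^{1/3}\Sigma .\tag{16}$$

For an upper bound, transform (4):
$$(z-A)\hat u=-AB(\hat w+A\hat g)+r_1,\qquad(z-A)\hat w=-A\mathcal L\hat g+r_2 .$$
Here $r_1$ and $r_2$ are the transforms of $(\chi_{k+1}-\chi_k)u(k+1)$ and $(\chi_{k+1}-\chi_k)w(k+1)$. So
$$\|r_1\|_2\le\sqrt{\Sigma/\sigma}\,/T,\qquad\|r_2\|_2\le\sqrt\Sigma/T,\qquad\mathbf 1^Tr_2=0 .$$
On $\mathbf 1^\perp$, the norm of $(z-A)^{-1}$ is at most $1/\gamma$. Also $\|(z-A)^{-1}\mathcal L\|\le1$. Hence
$$\|\hat w\|_2\le\|\hat g\|_2+\sqrt\Sigma/(\gamma T).\tag{17}$$
Eliminating $\hat w$ gives
$$(z-A)\hat u=-AB\,y[\hat g]+r_3,\qquad\|r_3\|_2\le CY\sqrt\Sigma/T .$$

Set $g'=\hat g-Jr_3$ and $x'=x[g']$. Since $y[\mathbf 1]=\mathbf 1$, we have $(z-A)(\hat u-x')=r_3-ABJr_3$. This vector is orthogonal to $\mathbf 1$, because $\sum_j\beta_j=N$. Therefore
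$$\|\hat g-g'\|_2+\gamma\|\hat u-x'\|_2\le CY\sqrt\Sigma/T .$$

By (6), $|m_j|\le C(1+\Gamma|\theta|)$. By (7), $\|\theta\hat u\|_2\le C\|(z-A)\hat u\|_2\le C\sqrt\Sigma$. With (5), these give $\big\|\max_j|m_j|\,\hat u\big\|_2\le CY\sqrt\Sigma$.

Now expand $Q_\theta(\hat u,\hat g)-Q_\theta(x',g')$. The term pairing $m_j\hat u_j$ with $\hat g-g'$ integrates to at most $CY^2\Sigma/T$. The remaining terms integrate to at most
$$C\Gamma\sqrt\Sigma\,\big(\|\hat g-g'\|_2+\|\hat u-x'\|_2\big)\le CY^2\Sigma/T .$$
Since $Q_\theta(x',g')\le0$ by Lemma 3.3, the left side of (16) is at most $CY^2\Sigma/T$. Together with (17) and (5), this gives
$$\Sigma_i\le C\big(Y^2/T+(\Gamma/T)^{1/3}\big)\Sigma .$$
Take $T=\lceil C'Y^2\rceil$ with $C'=C'(b)$ large. Then $\Sigma_i\le\Sigma/5$, which is the claim. ∎

**Proof of Lemma 3.5:** We first show that every real $f\perp\mathbf 1$ satisfies
$$\|f\|_\infty^4\le160\|f\|^2\mathcal E(f).\tag{18}$$
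Normalize so that $f_i=\|f\|_\infty=1$, and let $S=\{f>1/2\}$. This is a proper subset with $|S|\le4\|f\|^2$.

If $|S|\le\Delta/2$, then at least $\Delta/2$ neighbours of $i$ lie outside $S$. So $\mathcal E(f)\ge1/32$.

Otherwise, take a shortest path $v_0=i,\dots,v_r$ to the complement of $S$. The closed neighbourhoods of $v_0,v_3,\dots$, with indices at most $r-2$, are disjoint subsets of $S$. Hence $r(\Delta+1)\le3|S|+\Delta+1\le5|S|$. Cauchy–Schwarz along the path gives
$$\mathcal E(f)\ge\frac1{8r(\Delta+1)}\ge\frac1{40|S|}.$$

Both cases imply (18). The bound on $\gamma$ follows from $\|f\|_\infty^2\ge\|f\|^2/N$. For the rows, apply (18) to $f=(A^k-J)v$ with $\|v\|=1$. Then $\|f\|\le1$ and $\mathcal E(f)\le\max_{0\le a\le1}a^{2k}(1-a)\le1/(k+1)$. ∎
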